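# Continuum limits of smoothed Dirichlet priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet prior for a histogram can be smoothed by multiplying its density by a roughness penalty. Hjort (1996) asked what becomes of such priors when the cells shrink and the prior strength stays fixed. There are three main findings. (1) A smooth convex penalty on log-ratios can only lower the variances below those of a Dirichlet process. If it is too weak to resist narrow bumps, every limit with atomless mean is a Dirichlet process. (2) For squared differences of order $r$ of the log-probabilities, on a periodic grid in dimension $d\ne2r$ with uniform prior guess, we find all limits. Between the Dirichlet process and the uniform distribution lies a random continuous density if $d<2r$, but a Pitman–Yor process if $d>2r$. In the plane, with first differences and a fixed weight, the limit changes at weight $1/(16\pi)$ from a hierarchical Pitman–Yor process to a multiplicative chaos. (3) Squared first or second differences of the probabilities themselves, on an interval, fail under every scaling. The histogram becomes singular or collapses to explicit polynomial shapes, and so does the posterior when there are far fewer observations than cells.

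*Key words:* continuum limit; Dirichlet process; generalised Dirichlet priors; multiplicative chaos; Pitman–Yor process; roughness penalty

## 1. Introduction and summary

The Dirichlet distribution takes no account of which cells are neighbours. As a remedy, Hjort (1996, Section 2.4) proposed the conjugate family
$$\Pi_k(dp)\propto\prod_jp_j^{\alpha_j-1}\exp\{-\lambda_k\Delta(p)\}\,dp,\qquad \alpha_j=aF_0(\text{cell }j),\tag{1.1}$$
with prior guess $F_0$ and strength $a>0$. His examples, for $k$ equal cells of an interval, were
$$\Delta_1=\sum(p_{j+1}-p_j)^2,\quad \Delta_2=\sum(p_{j+1}-2p_j+p_{j-1})^2,\quad \Delta_{\log}=\sum(\log p_{j+1}-\log p_j)^2.$$
Without a penalty, (1.1) tends to the Dirichlet process ${\rm DP}(aF_0)$ as the cells shrink. Hjort asked whether the penalised versions have limits, which could serve as smooth relatives of that process, and what must be required of $\Delta$. He left the question open.

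**1.1. The present article.** Of the three penalties, only $\Delta_{\log}$ can produce a nonparametric random density, and it does so exactly when $\lambda_k$ is of order $k$. With a smaller weight, even one tending to infinity, the smoothing disappears and the Dirichlet process returns.

In higher dimensions a penalty may fail to smooth and still leave a trace. For log-differences of order $r$, with $k$ cells along each of $d$ axes, the limits are as follows.

| Case | Governing quantity | Tends to $0$ | Intermediate | Tends to $\infty$ |
|---|---|---|---|---|
| $d<2r$ | $\lambda_kk^{d-2r}$ | Dirichlet | random density | uniform |
| $d=2,\ r=1$ | $\lambda_k$ | Dirichlet | for fixed $\lambda$: hierarchical Pitman–Yor, then chaos | uniform |
| $d>2r$ | $\lambda_k\log k$ | Dirichlet | Pitman–Yor, then uniform | uniform |

The smoothing weight thus turns into the Pitman–Yor discount, while $a$ remains the strength parameter.

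Section 2 proves two general theorems on convex penalties. Sections 3, 4 and 5 treat log-differences on the interval, in general dimension and in the plane. Section 6 deals with $\Delta_1$ and $\Delta_2$, and Section 7 contains some remarks.

**1.2. Conventions.** The random measure $P_k$ puts mass $p_j$ at a fixed point of cell $j$. Convergence is in law for the weak topology, so spreading the mass over the cell changes nothing. The uniform distribution is $U$. To *tilt* a law by $w$ is to multiply it by $w/{\rm E}w$.

The Pitman–Yor process ${\rm PY}(\sigma,a,H)$ has stick-breaking weights with independent ${\rm Beta}(1-\sigma,a+i\sigma)$ factors and atoms drawn independently from $H$. A random measure $M$ is $\sigma$-stable with control $H$ if ${\rm E}e^{-M(h)}=e^{-H(h^\sigma)}$ for $h\ge0$. For a probability measure $H$ and $0<\sigma<1$, tilting by $M(1)^{-a}$ makes $M/M(1)$ a ${\rm PY}(\sigma,a,H)$ process (Pitman and Yor, 1997, Proposition 14).

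**1.3. Other work.** The random densities that arise belong to the logistic normal family of Leonard (1978) and Lenk (1988). Lassas and Siltanen (2004) raised a similar discretisation question for total variation priors.

Section 2 draws on the Poincaré inequality for the Dirichlet process (Stannat, 2000) and the quasi-invariance of the Gamma process (Tsilevich, Vershik and Yor, 2001). Its integration by parts is of the kind used by Ghirlanda and Guerra (1998).

Without the Dirichlet factor, Poisson–Dirichlet weights are known for the random energy model (Derrida, 1981) and the planar free field (Arguin and Zindy, 2015; Biskup and Louidor, 2018). Poisson extremes for $r=1$, $d\ge3$ are in Das and Hazra (2019). Our planar result is deduced from the free field theorems quoted in Section 5. Tilting a chaos by a power of its mass is familiar from David, Kupiainen, Rhodes and Vargas (2016).

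The variational problem in Section 6 is of Alt–Caffarelli (1981) type, as in the pinning models of Bolthausen, Funaki and Otobe (2009).

## 2. Convex penalties on the log-probabilities

Let the cells partition a compact metric space, with diameters tending to zero, and let every $\alpha_j>0$. In this section $\lambda_k\Delta(p)=V_k(\log p)$. Here $V_k\ge0$ is convex, twice continuously differentiable, and unchanged when a constant is added to all its arguments. By compactness, $P_k$ has limit points.

**2.1. The Dirichlet process is the extreme case.**

**Theorem 1.** *Let $P$ be a limit point and $H={\rm E}P$. For every continuous $h$,*
$$(a+1)\,{\rm Var}\,P(h)\le H(h^2)-H(h)^2.\tag{2.1}$$
*Equality holds for all $h$ if and only if $P$ is a ${\rm DP}(aH)$.*

*Proof.* Let $Y=\Gamma P_k$, with $\Gamma$ an independent ${\rm Gamma}(a,1)$ variable. The logarithms $z_j$ of the cell masses $Y_j$ have density proportional to
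$$\exp\Big\{-V_k(z)+\sum\alpha_jz_j-\sum e^{z_j}\Big\}.\tag{2.2}$$
The Hessian of the negative exponent dominates ${\rm diag}(Y_j)$. By the variance inequality of Brascamp and Lieb (1976), the form
$$\mathcal Q(F,G)={\rm E}\sum_jY_j\frac{\partial F}{\partial Y_j}\frac{\partial G}{\partial Y_j}-{\rm Cov}(F,G)$$
is nonnegative definite.

We use it on the span of the functions $Y(h)$ and $e^{-Y(g)}$, with $h$ and $g\ge0$ continuous. The total mass has a fixed Gamma law, so the values of $\mathcal Q$ converge along the subsequence, and we may pass to $Y=\Gamma P$. Direct calculation gives
$$\mathcal Q(Y(h),Y(h))=a\{H(h^2)-H(h)^2-(a+1){\rm Var}\,P(h)\},$$
which proves (2.1).

If this vanishes, the Cauchy–Schwarz inequality gives $\mathcal Q(Y(h),e^{-Y(g)})=0$, that is,
$${\rm E}\big[Y(h+hg)\,e^{-Y(g)}\big]=aH(h)\,{\rm E}e^{-Y(g)}.\tag{2.3}$$
Replace $g$ by $tg$ and take $h=g/(1+tg)$. Then $-\frac d{dt}\log{\rm E}e^{-tY(g)}=aH(g/(1+tg))$, so
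$${\rm E}e^{-Y(g)}=\exp\{-aH(\log(1+g))\}.$$
Thus $Y$ is a Gamma process and $P$ is a ${\rm DP}(aH)$. The converse is the usual variance formula. ∎

**2.2. Weak penalties leave no trace.** A *system of bumps* consists of functions $u_1,\dots,u_{m_k}$ from the cells to $[0,1]$ with two properties. Each cell $x$ has $u_{b(x)}(x)=1$ for some index $b(x)$. The largest diameter of their supports tends to zero with $k$. The resistance of the penalty to these bumps is
$$s_k^2=\max_b\,\sup_z\,u_b^{\rm t}\,\nabla^2V_k(z)\,u_b .$$

**Theorem 2.** *Suppose $s_k^2\log(m_k+1)\to0$ for some system of bumps. Then every limit point whose mean $H$ has no atoms is a ${\rm DP}(aH)$.*

*Proof.* Modulo constants, $z=\log p$ has density
$$\pi(z)\propto\exp\Big\{-V_k(z)+\sum\alpha_jz_j\Big\}\Big(\sum e^{z_j}\Big)^{-a}.$$
Put $\tau_b=u_b^{\rm t}\{\nabla V_k(z)-\alpha\}$. For $t>0$ we have $P_k(e^{-tu_b})\le1$. Taylor's formula therefore gives
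$$1={\rm E}\,\frac{\pi(z-tu_b)}{\pi(z)}\ge{\rm E}\exp(t\tau_b-t^2s_k^2/2).$$
It follows that
$${\rm E}\max_b(\tau_b)_+\le s_k\{2\log(m_k+1)\}^{1/2}\to0.\tag{2.4}$$

Draw $x_1,x_2,\dots$ independently from $P_k$. Write $\tau=\tau_{b(x_1)}$ and $R_l=u_{b(x_1)}(x_l)$, so that $R_1=1$. In direction $u_b$, the derivative of $\log\pi$ is $-\tau_b-aP_k(u_b)$, and that of $\log p_j$ is $u_b(j)-P_k(u_b)$. Integration by parts gives, for bounded $\phi=\phi(x_1,\dots,x_n)$,
$${\rm E}[\phi\,\tau]={\rm E}\Big[\phi\Big\{\sum_{l\le n}R_l-(n+a)R_{n+1}\Big\}\Big].\tag{2.5}$$

Pass to a subsequence along which $P_k$, the $x_l$ and the $R_l$ converge jointly. Since the supports shrink, $R_l\le I\{x_l=x_1\}$ in the limit.

Inequality (2.1) extends by approximation to indicators. Apply it to a partition into sets $A_i$ with $H(A_i)\le\delta$. This gives
$$\Pr\{x_1=x_2\}\le\sum_i{\rm E}P(A_i)^2\le1/(1+a)+\delta,$$
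and $\delta$ is arbitrary because $H$ has no atoms.

On the other hand, (2.5) with $n=1$ and $\phi=1$ reads ${\rm E}\tau=1-(1+a){\rm E}R_2$. Hence $\liminf{\rm E}\tau\ge0$, and (2.4) forces ${\rm E}|\tau|\to0$. In the limit, therefore, ${\rm E}R_2=1/(1+a)$ and $R_l=I\{x_l=x_1\}$ almost surely.

Now (2.5), first for continuous and then for measurable $\phi$, shows that
$$\Pr\{x_{n+1}=x_1\mid x_1,\dots,x_n\}=1/(n+a)$$
whenever $x_1,\dots,x_n$ are distinct. By symmetry, the conditional probability of a new value is then the constant $a/(n+a)$.

Let $\Lambda_n$ be the law of $(x_1,\dots,x_n)$ given that these are distinct. The $\Lambda_n$ are symmetric, and the constancy just proved makes them consistent, with $\Lambda_1=H$. They define an infinite exchangeable sequence, so $h(x_1)$ and $h(x_2)$ have nonnegative covariance under $\Lambda_2$. Consequently
$${\rm Var}\,P(h)=\frac{H(h^2)-H(h)^2}{1+a}+\frac a{1+a}{\rm Cov}_{\Lambda_2}\{h(x_1),h(x_2)\}\ge\frac{H(h^2)-H(h)^2}{1+a}.$$
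Theorem 1 completes the proof. ∎

## 3. Log-differences on the interval

Take $k$ equal cells of $[0,1]$ and the penalty $\Delta_{\log}$. Assume that $F_0$ has a density $f_0$ bounded away from zero and infinity.

**Theorem 3.** *Suppose $T_k=k/(2\lambda_k)\to T\in[0,\infty]$. If $T=\infty$, then $P_k$ tends to ${\rm DP}(aF_0)$. If $T<\infty$, the histogram converges in law, for the uniform norm, to*
$$f=e^{\sqrt TB}\Big/\int_0^1e^{\sqrt TB},$$
*where the law of the Brownian motion $B$ is tilted by $\exp\{a\int\log f\,dF_0\}$. For $T=0$ this is the uniform density.*

*Proof.* Let ${\rm E}_0$ refer to a Gaussian random walk $Z$ with step variance $T_k/k$. Put $f_j=ke^{Z_j}/\sum e^{Z_i}$. Then $\Pi_k$ is the law of $f/k$ tilted by $w_k=\exp\sum\alpha_j\log f_j$, and $|\log w_k|\le a(\max Z-\min Z)$.

For $T<\infty$ the walk converges to $\sqrt TB$, and the $w_k$ have bounded second moments. The claim follows.

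Let $T=\infty$. We have $\log w_k\le a\log\sup f_0$ and $-\log{\rm E}_0w_k\le C\sqrt{T_k}$, both by Jensen's inequality. The relative entropy of the tilted law with respect to the Gaussian one is therefore at most $C(1+\sqrt{T_k})$.

For smooth $h$, put $S=2\lambda_k\sum(h_{j+1}-h_j)(Z_{j+1}-Z_j)$. Under the Gaussian law, $S$ is centred normal with variance at most $C/T_k$. The entropy inequality gives ${\rm E}S^2\le C(1+\sqrt{T_k})/T_k\to0$ under $\Pi_k$.

Integrating by parts in (2.2), in direction $h$, yields
$${\rm E}\Big[\Big\{Y(h+hg)-\sum\alpha_jh_j+S\Big\}e^{-Y(g)}\Big]=0.$$
Every limit point thus satisfies (2.3) with $H=F_0$, for smooth and hence for continuous $h$. As before, this identifies ${\rm DP}(aF_0)$. ∎

The argument for $T<\infty$ allows any finite measure in place of $aF_0$. The posteriors therefore converge too, with $aF_0$ updated to $aF_0+\sum\delta_{x_i}$. This limit is a conjugate process on continuous densities, of the kind Hjort was looking for.

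## 4. Log-differences in general dimension

**4.1. The limits.** Divide the torus $[0,1)^d$ into $N=k^d$ cubes and take $F_0=U$. Let $\mathcal L$ be the nearest-neighbour graph Laplacian. It has eigenfunctions $e_\omega(x)=e^{2\pi i\omega\cdot x}$ and eigenvalues $m(\omega/k)$, where $m(u)=4\sum_i\sin^2(\pi u_i)$. For real $r>0$, take
$$\Delta(p)=(\log p)^{\rm t}\mathcal L^r(\log p).$$
For $r=1$ this is the sum of squared log-differences between neighbours. For $d>2r$, put $I_{d,r}=\int_{[0,1]^d}m(u)^{-r}du<\infty$.

**Theorem 4.**

(a) *Let $d<2r$ and $\lambda_kk^{d-2r}\to\theta\in[0,\infty]$. The limit is ${\rm DP}(aU)$ if $\theta=0$, and $U$ if $\theta=\infty$. Otherwise it has the continuous density $e^X/\int e^X$, with law tilted by $(\int e^X)^{-a}$. Here $X$ is the centred Gaussian field with covariance*
$$\sum_{\omega\ne0}\frac{e_\omega(x-y)}{2\theta(2\pi|\omega|)^{2r}}.\tag{4.1}$$

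(b) *Let $d=2r$. The limit is ${\rm DP}(aU)$ if $\lambda_k\to0$, and $U$ if $\lambda_k\to\infty$.*

(c) *Let $d>2r$ and $4d\lambda_k\log k/I_{d,r}\to\sigma^2\in[0,\infty]$. The limit is ${\rm DP}(aU)$ if $\sigma=0$, ${\rm PY}(\sigma,a,U)$ if $0<\sigma<1$, and $U$ if $\sigma\ge1$.*

By passing to subsequences, (a) and (c) describe all limit points for arbitrary weights $\lambda_k>0$.

**4.2. The Dirichlet cases.** By translation invariance, all limit points have mean $U$, so Theorem 2 is available.

For $d>2r$, use the indicators of single cells. Then $s_k^2\le2(4d)^r\lambda_k$ and $m_k=N$, so $\lambda_k\log k\to0$ suffices.

For $d\le2r$, use finitely many smooth bumps of width $\varepsilon$. Their Fourier coefficients decay rapidly, so $s_k^2\le C_\varepsilon\lambda_kk^{d-2r}\to0$. Now let $\varepsilon$ tend to zero sufficiently slowly with $k$.

**4.3. Removing the Dirichlet factor.** Let $Z$ be the centred Gaussian field on the grid with covariance
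$$C_k(x-y)=\sum_{\omega\ne0}c_k(\omega)e_\omega(x-y),\qquad c_k(\omega)=\{2\lambda_kN\,m(\omega/k)^r\}^{-1},$$
the sum being over integer points of $(-k/2,k/2]^d$. Put $M_k=\sum_je^{Z_j}\delta_{j/k}$. Since $\sum Z_j=0$, the prior $\Pi_k$ is the law of $M_k/M_k(1)$ tilted by $M_k(1)^{-a}$.

**Lemma.** *Suppose that $M_k/\beta_k\to M$ under the Gaussian law, for constants $\beta_k$, with $0<M(1)<\infty$ almost surely. Then $P_k$ tends to $M/M(1)$ tilted by $M(1)^{-a}$.*

*Proof.* The variable $F=\log\{M_k(1)/\beta_k\}$ is a convex function of $Z$. By Ehrhard's (1983) inequality, $t\mapsto\Phi^{-1}(\Pr\{F\le t\})$ is concave, where $\Phi$ is the standard normal distribution function.

By tightness there is a $t_0>0$ such that, for all $k$, this function is at most $-1$ at $-t_0$ and at least $0$ at $t_0$. Hence
$$\Pr\{F\le-t_0-t\}\le\Phi(-1-t/(2t_0))\qquad\text{for }t\ge0.$$
So $e^{-aF}$ is uniformly integrable, and the claim follows. ∎

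This use of Ehrhard's inequality follows Paouris and Valettas (2018).

**4.4. The remaining cases of (a) and (b).** We have $c_k(\omega)\le C|\omega|^{-2r}/(\lambda_kk^{d-2r})$.

In (a), with $\theta>0$, the $c_k(\omega)$ converge to the coefficients of (4.1). Also ${\rm E}\{Z(x)-Z(y)\}^2\le C|x-y|^\delta$ on the grid, for some $\delta>0$. By Kolmogorov's criterion the interpolated field converges in law to $X$ for the uniform norm, with $X=0$ if $\theta=\infty$. The lemma applies.

In (b), with $\lambda_k\to\infty$, the Hausdorff–Young inequality gives $(N^{-1}\sum_x|C_k(x)|^q)^{1/q}\le Cq/\lambda_k$ for all $q\ge1$. Expanding the exponential shows that $N^{-1}\sum_x|e^{C_k(x)}-1|\to0$. Thus $M_k(h)/{\rm E}M_k(1)$ has mean tending to $U(h)$ and variance tending to zero. The lemma applies with $M=U$.

**4.5. The Pitman–Yor case.** Let $d>2r$ and $\sigma>0$. Write $v=C_k(0)$ and $\rho_{ij}={\rm corr}(Z_i,Z_j)$. Then $2\lambda_kv\to I_{d,r}$, so $2\log N/v\to\sigma^2$.

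The Riemann sums of $m^{-rq'}$, with $\omega=0$ omitted, are bounded for some $q'\in(1,2]$. The Hausdorff–Young inequality, with conjugate exponent $q<\infty$, gives the first of the bounds
$$\sum_j|\rho_{ij}|^q\le C,\qquad\max_{j\ne i}|\rho_{ij}|\le\rho<1.\tag{4.2}$$
The second holds for large $k$ because $m\le4d$ implies $2\lambda_k\{v\pm C_k(x)\}\ge(4d)^{-r}(1-2/N)$ for grid points $x\ne0$.

Put $s=\min(\sigma,1)$, $y_j=e^{Z_j-b}$ and $\Psi(t)=N\,{\rm E}(1-e^{-ty_0})$. We claim that $b=b_k$ can be chosen so that
$$\Psi(t)\to t^s\quad(t>0),\qquad{\rm E}y_0^s=N^{-1+o(1)}.\tag{4.3}$$

If $\sigma>1$, take $b=\log N+v/2$. Then $N{\rm E}y_0=1$ and $N{\rm E}y_0^{1+\delta}\to0$ for small $\delta>0$, which gives (4.3).

If $\sigma\le1$, choose $b$ so that $\Psi(1)=1$. In the variable $x=Z_0/v$, the integrand of ${\rm E}(1-e^{-y_0})$ is within constant factors of
$$\sqrt v\,\exp\big[-v\{x^2/2+(b/v-x)_+\}\big].$$
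For $b\ge0$, the expression in braces is minimal at $x=\min(b/v,1)$. Its minimum increases strictly with $b/v$ and equals $\sigma^2/2$ at $b/v=\sigma$.

Laplace's method therefore gives $b/v\to\sigma$, and hence the second part of (4.3). It also shows that, under the law weighted by $1-e^{-y_0}$, the variable $x$ tends to $\sigma$ with bounded exponential moments. Shifting $Z_0$ by $\log t$ gives
$$\Psi(t)=N\,{\rm E}\big[(1-e^{-y_0})\exp\{x\log t-(\log t)^2/(2v)\}\big]\to t^\sigma .$$
This proves the claim.

Let $h\ge0$ be continuous. If the $Z_j$ were independent, (4.3) would give
$${\rm E}\exp\Big(-\sum h_jy_j\Big)=\prod_j\{1-\Psi(h_j)/N\}\to e^{-U(h^s)}.\tag{4.4}$$
As in Berman (1964), we interpolate between the independent and the actual covariances, writing ${\rm E}_t$ for the law with off-diagonal correlations $t\rho_{ij}$. Since $ue^{-u}\le u^\kappa$ for $0\le\kappa\le1$, the error in (4.4) is at most
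$$Cv\sum_{i<j}|\rho_{ij}|\,\sup_{0\le t\le1}{\rm E}_t(y_iy_j)^{\kappa_{ij}},$$
for any choice of exponents $\kappa_{ij}\in[0,1]$. Recall that $v=O(\log N)$.

* For pairs with $|\rho_{ij}|\le1/\log N$, take $\kappa_{ij}=s$. The expectation is at most $e^{v/\log N}({\rm E}y_0^s)^2=N^{-2+o(1)}$. By (4.2), $\sum_{i<j}|\rho_{ij}|\le CN^{2-1/q}$.
* By (4.2), there are at most $CN(\log N)^q$ other pairs. For these take $\kappa_{ij}=s/(1+\rho)$. The expectation is at most $({\rm E}y_0^s)^{2/(1+\rho)}=N^{-2/(1+\rho)+o(1)}$.

Both contributions vanish, so (4.4) holds for the actual field. Thus $e^{-b}M_k$ tends to $U$ if $\sigma\ge1$, and to a $\sigma$-stable measure with control $U$ if $\sigma<1$. The lemma completes the proof of Theorem 4. ∎

## 5. The plane

**5.1. A phase transition.** Let $d=2$ and $r=1$, and keep $\lambda_k=\lambda$ fixed. The field $X$ of (4.1), with $\theta=\lambda$, is now a generalised function. Its covariance is $\gamma^2\log(1/|x-y|)$ plus a continuous term, where $\gamma^2=1/(4\pi\lambda)$. The value $\gamma=2$ corresponds to $\lambda_c=1/(16\pi)$.

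With $X_\varepsilon$ denoting circle averages, the multiplicative chaos of $X$ is
$$\mu_X=\lim_{\varepsilon\to0}\varepsilon^{\gamma^2/2}e^{X_\varepsilon}dx\quad(\gamma<2),\qquad\mu_X=\lim_{\varepsilon\to0}\sqrt{\log(1/\varepsilon)}\,\varepsilon^2e^{X_\varepsilon}dx\quad(\gamma=2).$$
These measures exist, have no atoms and charge every open set. They satisfy $\mu_{X+\varphi}=e^\varphi\mu_X$ for continuous $\varphi$ (Rhodes and Vargas, 2014; Powell, 2021). For $\lambda\ge\lambda_c$, let $\mathcal C(\lambda,a)$ be the law of $\mu_X/\mu_X(1)$ tilted by $\mu_X(1)^{-a}$.

**Theorem 5.** *If $\lambda\ge\lambda_c$, then $P_k$ tends to $\mathcal C(\lambda,a)$. If $0<\lambda<\lambda_c$, put $\sigma=4\sqrt{\pi\lambda}$. Then $P_k$ tends to the hierarchical process*
$$H\sim\mathcal C(\lambda_c,a/\sigma),\qquad P\mid H\sim{\rm PY}(\sigma,a,H).$$

**5.2. Proof.** Let $W_k$ be the Gaussian field on the grid in $D=(0,1)^2$, with zero boundary values and density proportional to $\exp\{-\lambda\sum_{i\sim j}(W_i-W_j)^2\}$. Let $W$ be its continuum version.

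We use the following known result. There are constants $\beta_k$ such that $M_k^D=\beta_k^{-1}\sum e^{W_k(j)}\delta_{j/k}$ converges in law, vaguely on $D$, to a measure $M^D$ described as follows.

* For $\gamma\le2$, $M^D=\mu_W$ (Rhodes and Vargas, 2014, Section 5; for $\gamma=2$ see also Biskup, Gufler and Louidor, 2024).
* For $\gamma>2$, given $W$, the measure $M^D$ is $\sigma$-stable with control $\mu_{\sigma W}$, where $\sigma=2/\gamma$ (Biskup and Louidor, 2018, Theorem 2.6, with the control identified in Biskup and Louidor, 2020).

Let $\bar W_k$ be the average of $W_k$. The functions $g_k={\rm Cov}(W_k,\bar W_k)$ converge uniformly to their continuum counterpart. For bounded continuous $F$, the Cameron–Martin formula gives
$${\rm E}\big[e^{t\bar W_k}F(M_k^D)\big]={\rm E}e^{t\bar W_k}\;{\rm E}F(e^{tg_k}M_k^D).$$
The continuum pair $(M^D,\bar W)$ satisfies the same identity. Indeed, multiplying a $\sigma$-stable measure by $e^\varphi$ multiplies its control by $e^{\sigma\varphi}$. Hence $(M_k^D,\bar W_k)$ converges jointly.

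Now cut the torus along one row and one column. The Markov property of $Z-Z_0$ gives
$$Z=W_k-\bar W_k+\varphi_k,$$
with $\varphi_k$ independent of $W_k$ and discrete harmonic in $D$. The covariance of $\varphi_k$ is the difference between those of $Z$ and $W_k-\bar W_k$, so it converges in the sense of distributions.

The variance of $\varphi_k$ is bounded on compact subsets of $D$, since the other two variances are both $\gamma^2\log k+O(1)$ there. By the interior gradient estimate for discrete harmonic functions, $\varphi_k$ converges in law, locally uniformly, to a field $\varphi$ independent of $(W,M^D)$. Moreover $W-\bar W+\varphi$ has the law of $X$ on $D$.

It follows that $M_k/\beta_k\to M=e^{\varphi-\bar W}M^D$ vaguely on $D$. For $\gamma\le2$ this is $\mu_X$. For $\gamma>2$ it is, given $X$, a $\sigma$-stable measure with control $\mu_{\sigma X}$.

The law of $M_k$ is invariant under grid translations. Covering the torus by finitely many translates of an inner square shows that $M_k(1)/\beta_k$ is tight. Any limit point is translation invariant in law, and so gives no mass to the cut. The convergence therefore holds on the whole torus.

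The lemma now settles the case $\gamma\le2$. For $\gamma>2$, write $M=\mu_{\sigma X}(1)^{1/\sigma}M'$, where $M'$ is conditionally stable with control $H=\mu_{\sigma X}/\mu_{\sigma X}(1)$. The tilt factorises as $\mu_{\sigma X}(1)^{-a/\sigma}M'(1)^{-a}$, and $M'(1)$ is independent of $X$. The field $\sigma X$ is the one belonging to $\lambda_c$. The first factor therefore gives $H$ the law $\mathcal C(\lambda_c,a/\sigma)$, and the second gives the Pitman–Yor process. ∎

## 6. Penalties on the probabilities themselves

**6.1. Collapse.** Return to the setting of Section 3, now with penalty $\Delta_r$ for $r=1$ or $2$. Put
$$\ell=\tfrac12\log\max(\lambda_k,k^2),\qquad\kappa_k=\lambda_k/(k^{2r+2}\ell),$$
and assume, along a subsequence if necessary, that $\kappa_k\to\kappa\in[0,\infty]$.

Let $A_1=3$, $A_2=20$ and $L=\{(2r+1)A_r\kappa\}^{1/(2r+2)}$. The *droplet* of length $L$ is the density vanishing beyond $L$ and given, in terms of $u=x/L\le1$, by
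$$\frac3{2L}(1-u^2)\quad(r=1),\qquad\frac5{6L}(3-4u+u^4)\quad(r=2).$$
For $r=1$ this is half of an Epanechnikov kernel.

For $\kappa>0$, define a set $\mathcal M$ of densities as follows. If $L<(2r+1)/(2r+2)$, it consists of the droplet and its mirror image. If $L$ exceeds this value, it consists of the polynomial densities of degree less than $r$. At equality it contains both kinds.

**Theorem 6.** *Draw the histogram $f$, with heights $f_j=kp_j$, from the prior or from the posterior given any $n=o(k)$ observations.*

(a) *If $\kappa=0$, then $\int\min(f,1)\,dx\to0$ in probability.*

(b) *If $\kappa>0$, the uniform distance from $f$ to $\mathcal M$ tends to zero in probability.*

(c) *If $\lambda_k\to\lambda<\infty$, the prior tends to ${\rm DP}(aF_0)$ tilted by $\exp\{-\binom{2r}r\lambda\sum w_i^2\}$, where the $w_i$ are the masses of the atoms.*

When $n=o(k)$, no choice of weights therefore gives $L^1$ consistency at a true density outside these explicit families.

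**6.2. Proof.** Write $\mathcal E(\phi)=\int(\phi^{(r)})^2$, and let $\mathcal E_k(f)=k^{2r+1}\Delta_r(p)$ be its discrete version. The penalty equals $k\ell\kappa_k\mathcal E_k(f)$. Represent the unpenalised Dirichlet vector as $\Gamma_j/\sum\Gamma_i$, with independent ${\rm Gamma}(\alpha_j,1)$ variables. Expectations below refer to these variables.

*A lower bound for the normalising constant.* Let $\phi$ be the uniform density or a droplet of any length $L'<1$, setting $L'=1$ in the uniform case. Assume $\kappa_k\mathcal E(\phi)$ is bounded. The cell averages $\phi_j$ have discrete energy at most $\mathcal E(\phi)$, by Jensen's inequality.

Call a cell active if $\phi_j>0$ or if it contains data. Require
$$\Gamma_j-\phi_j/k\in[\tfrac12e^{-\ell},e^{-\ell}]\ \text{ for active cells},\qquad\Gamma_j\le e^{-\ell}\ \text{ for the others}.$$
Since $\alpha_j$ is of order $1/k$, these requirements have probabilities at least $ce^{-\ell-C\ell/k}$ and $ce^{-C\ell/k}$ respectively. There are $(L'+o(1))k$ active cells.

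On this event $1\le\sum\Gamma_j\le2$. The likelihood, a product of $n$ cell probabilities, is at least $(e^{-\ell}/4)^n$. The square root of the penalty is at most $\{k\ell\kappa_k\mathcal E(\phi)\}^{1/2}+2^r\sqrt k$. The normalising constant is therefore at least
$$\exp[-k\ell\{\kappa_k\mathcal E(\phi)+L'+o(1)\}].\tag{6.1}$$
Let $J^*$ be the infimum of $\kappa\mathcal E(\phi)+L'$ over these $\phi$, with $\infty\cdot0=0$. For $\kappa=0$ it is zero.

*An upper bound.* Fix $\varepsilon,\eta\in(0,1)$, and let $\nu$ be the fraction of cells with $f_j>\varepsilon$. We claim that, uniformly in $t\in[0,1]$,
$${\rm E}\big[e^{-\eta\lambda_k\Delta_r(p)};\ \nu\ge t\big]\le\exp[-k\ell\{t-o(1)\}].\tag{6.2}$$
The sum $\sum\Gamma_j$ is independent of $p$, so at constant cost we may restrict it to $[1,2]$. Then $f_j>\varepsilon$ implies $\Gamma_j>\varepsilon/k$, and $\Delta_r(p)\ge\Delta_r(\Gamma)/4$.

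There are at most $2^k$ choices for the set of indices $j>r$ with $f_j>\varepsilon$. Fix one, keep only the squared differences whose last index belongs to it, and integrate from $\Gamma_k$ downwards.

The density of $\Gamma_j$ above $\varepsilon/k$ is at most $C/\varepsilon$. Each selected index thus contributes at most $C/(\varepsilon\sqrt{\eta\lambda_k})$. It also contributes at most $\Pr\{\Gamma_j>\varepsilon/k\}\le C_\varepsilon(\log k)/k$. The smaller bound is at most $e^{-\ell(1-o(1))}$, which proves (6.2).

The likelihood is at most one. Combine (6.1) with (6.2), summing over the $k+1$ values of $\nu$. With probability tending to one,
$$(1-\eta)\kappa_k\mathcal E_k(f)+\nu\le J^*+\eta.\tag{6.3}$$
For $\kappa=0$ this gives $\nu\to0$ for every $\varepsilon$, which proves (a).

*The variational problem.* Let $\kappa>0$, and let $\varepsilon,\eta\to0$ slowly. Histograms satisfying (6.3) have bounded $\mathcal E_k$ and unit mass, so they have uniformly convergent subsequences. By lower semicontinuity, any limit $\phi$ satisfies
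$$\kappa\mathcal E(\phi)+|\{\phi>0\}|\le J^*\le1.$$
If $\kappa=\infty$ or $|\{\phi>0\}|=1$, then $\mathcal E(\phi)=0$ and $\phi$ is a polynomial of degree less than $r$. When $|\{\phi>0\}|=1$ we also have $J^*=1$.

Suppose instead that $|\{\phi>0\}|=L'<1$. Each component $(x_0,x_1)$ of this set has an endpoint inside $(0,1)$, say $x_1$. There $\phi$ vanishes, and so does $\phi'$ if $r=2$. Integration by parts and the Cauchy–Schwarz inequality give
$$\int_{x_0}^{x_1}\phi=(-1)^r\int_{x_0}^{x_1}\frac{(x-x_0)^r}{r!}\,\phi^{(r)}(x)\,dx\le\Big\{\frac{(x_1-x_0)^{2r+1}}{A_r}\int_{x_0}^{x_1}(\phi^{(r)})^2\Big\}^{1/2}.$$
Summing over components yields $\mathcal E(\phi)\ge A_r/(L')^{2r+1}$. Equality requires a single component, with $\phi^{(r)}$ proportional to $(x-x_0)^r$. Then $\phi(x_0)>0$, so $x_0=0$ and $\phi$ is a droplet, up to reflection.

Finally, $\kappa A_r/(L')^{2r+1}+L'$ is minimal at $L'=L$, with value $L(2r+2)/(2r+1)$. Comparing this with 1 identifies the minimisers as $\mathcal M$, and proves (b).

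For (c), take the $p_j$ to be the cell masses of a ${\rm DP}(aF_0)$. Any finite number of its atoms eventually lie in well separated interior cells, and $\sqrt{\Delta_r}$ is a seminorm bounded by $2^r$ times the $\ell^1$ norm. Hence $\Delta_r(p)\to\binom{2r}r\sum w_i^2$ almost surely, and bounded convergence applies. ∎

## 7. Supplementing remarks

**7.1. Statistical meaning of the Pitman–Yor limit.** In Theorem 4(c), with $0<\sigma<1$, the limit retains no notion of neighbourhood. Given $n$ distinct observations with empirical distribution $F_n$, its Bayes estimate is
$$\{(a+n\sigma)U+(1-\sigma)nF_n\}/(a+n).$$
This is inconsistent at every continuous distribution other than $U$ (James, 2008). In three dimensions, first differences can thus replace the consistent Dirichlet process by an inconsistent prior, and never give a random density. Second differences, suitably scaled, do give one.

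**7.2. Other convex penalties.** Theorem 2 does not need a quadratic penalty. On the periodic grid with $F_0=U$, take $V_k=\sum_{i\sim j}\psi_k(z_i-z_j)$, with $\psi_k\ge0$ smooth and even and $0\le\psi_k''\le2\lambda_k$. The bumps of Section 4.2 give the limit ${\rm DP}(aU)$ under each of these conditions:

* $\lambda_k=o(k)$ for $d=1$;
* $\lambda_k\to0$ for $d=2$;
* $\lambda_k\log k\to0$ for $d\ge3$.

Theorems 4 and 5 show that none of these rates can be improved.

**7.3. Cases not covered.** In the critical dimension $d=2r$, weights with a finite positive limit have been treated only for $d=2$ and constant $\lambda_k$. For $d\ge2$ we have used periodic boundaries. For $\Delta_1$ and $\Delta_2$ with $\lambda_k\to\infty$ and $\kappa=0$, Theorem 6 shows that the histograms become singular but does not identify their weak limits.
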